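\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sH}{\mathsf{H}}

\begin{document}
\title{The Detection Boundary for Weak Random Mean Differences in Logistic-Normal Compositional Data with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
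Power-enhanced mean tests for compositional data leave dense alternatives to a quadratic-type statistic. We ask whether this is the right choice when the affected taxa are chosen at random and the covariance is unknown. We assume Gaussian log-bases with a common covariance matrix of bounded diagonal, a dimension $p$ polynomial in the total sample size $n$, and i.i.d.\ taxon effects that are polynomially small on the standard-error scale. Let $\kappa_k$ be the $k$th cumulant of a standardized effect. We prove that, up to a factor $n^{\epsilon}$, detectability is decided by the largest of the numbers $|\kappa_k|\{\min(p,n^{k-1})\}^{1/2}$, $2\le k\le K(\epsilon)$. For example, suppose the groups are balanced, each taxon is shifted by a common amount with probability $1/5$, and $p=n^\gamma$ for a positive integer $\gamma$. The critical shift is then $n^{-1+1/(2\gamma+2)}$, whereas tests based on inner products of the centered log-ratios cannot go below $n^{-3/4}$. The boundary is attained by a randomized tensor test, for which we claim no efficient algorithm. The lower bound holds even when all correlations are polynomially small.
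\end{abstract}

\section{Introduction}

Microbiome studies record the relative abundances of many taxa in comparatively few subjects. A treatment or a disease may move a large part of the community, and each taxon by too little to be noticed alone. Such a change can be detected only by pooling evidence across taxa. How much pooling achieves depends on the correlation among the taxa, which is unknown and cannot be fully estimated when taxa outnumber subjects.

\citet{LXYY} proposed a two-sample test for this kind of data. It combines the \textit{maximum-type test} of \citet{CLL}, aimed at sparse differences, with the \textit{quadratic-type test} of \citet{CQ}, aimed at dense ones. Two features of their work prompt our question. Their assumptions allow many weak factors, so that $\tr(\Omega^2)$ may be far larger than $p$ for the log-basis covariance $\Omega$. Their simulations place a common shift on a randomly chosen fraction of the taxa, so that the signal is unrelated to those factors. How small a signal of this kind can be detected under covariances of this kind? In particular, is a quadratic statistic the right tool?

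Existing optimality results do not answer this. For independent coordinates, quadratic tests are optimal against dense signals \citep{IS}. When the signal may point in the least favorable direction, the Gaussian separation rate is $|\mu|^2\asymp\{\tr(\Omega^2)\}^{1/2}/n$ and is again attained by a quadratic test \citep{BF}. \citet{WYT} treat sparse signals in a single vector with unknown covariance, also in the worst case over the signal. \citet{HJ} and \citet{CLZ} study randomly located rare signals under decaying correlations, and \citet{KG} study known structured correlations. \citet{LAPPW} tune ridge versions of Hotelling's test to random alternatives when $p\asymp n$. The closest precedent for our answer is \citet{CV}. They showed that with independent noise of unknown variance, dense signals must be detected through moments beyond the second.

In this work, we determine the detection boundary for Gaussian log-bases with bounded variances and an otherwise arbitrary common covariance. We take $p$ polynomial in $n$ and i.i.d.\ effects that are polynomially small after standardization. The answer is a rule for each cumulant $\kappa_k$ of the standardized effect: up to a factor $n^\epsilon$, a signal is detectable exactly when
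\begin{equation}\label{eq:rule}
|\kappa_k|\gg p^{-1/2}+n^{-(k-1)/2}\qquad\text{for some fixed }k\ge2 .
\end{equation}
The first term is the sampling error across taxa. The second is the price of not knowing $\Omega$, and it falls quickly with $k$. For a common shift on a random set of taxa, the best order is therefore close to $1+\log p/\log n$, and the boundary has infinitely many phases. Statistics of higher order are usually meant for sparser signals \citep{HXWP}. Here they are needed even when a fixed fraction of the taxa is affected.

Both directions of the proof use one construction: a strongly log-concave density in growing dimension whose cumulant tensors can be shifted with polynomially small error. It is built from the Edgeworth operator \citep{McC}, expanded on the logarithmic scale through Polchinski's equation \citep[see][]{BBD}. Giving these tensors Gaussian entries, as in a spherical spin glass \citep{CS}, produces the least favorable factor loadings. This plays the role that moment matching has in \citet{LNS}. The upper bound draws on rotation tests \citep{Lan}, nuclear-norm tensor completion \citep{YZ}, and the divergence of a convex projection \citep{MW}.

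Section~\ref{sec:method} describes the model and the test. Section~\ref{sec:theory} states the size, the power and the lower bounds. Section~\ref{sec:num} evaluates the boundary for a common shift, and Section~\ref{sec:conc} concludes. All proofs of the theorems and the proposition are in the supplement.

\section{Methodology}\label{sec:method}

\subsection{Mean Tests against Randomly Located Differences}

For $g\in\{1,2\}$, let the log-basis vectors $\delta^{(g)}_1,\dots,\delta^{(g)}_{n_g}$ be independent $N_p(\nu^{(g)},\Omega)$. We observe only the compositions or, equivalently, the centered log-ratio (CLR) vectors $G\delta_i^{(g)}$, where $G=I_p-p^{-1}1_p1_p^\top$. Write $\nu^{(1)}-\nu^{(2)}=\theta+c1_p$. The constant $c$ does not affect the observations, and we set it to zero. The null hypothesis is $\theta=0$.

Put $n=n_1+n_2-1$ and $\bar n=n_1n_2/(n_1+n_2)$, and call $\zeta=\sqrt{\bar n}\,\theta$ the vector of \textit{standardized effects}. Let $w\in\R^{n+1}$ be the unit vector with entries $\sqrt{\bar n}/n_1$ in group 1 and $-\sqrt{\bar n}/n_2$ in group 2. The matrix whose rows are the CLR vectors is
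\begin{equation}\label{eq:model}
X=(1_{n+1}\nu^\top+w\zeta^\top+\bm E)\,G ,
\end{equation}
where $\nu$ is the pooled mean and the rows of $\bm E$ are independent $N_p(0,\Omega)$.

Under the alternative, $\zeta_1,\dots,\zeta_p$ are i.i.d.\ and independent of $\bm E$. The risk of a possibly randomized test $\Phi$ over a class $\cC$ of covariance matrices is
\[
R(\Phi;\cC)=\sup_{\nu,\ \Omega\in\cC}P_{0,\nu,\Omega}(\Phi=1)+\sup_{\nu,\ \Omega\in\cC}\E_\zeta P_{\zeta,\nu,\Omega}(\Phi=0).
\]
Thus the covariance is least favorable, but it is chosen before the effects are drawn.

\subsection{The Proposed Tensor Test}\label{subsec:test}

The test has one input $\epsilon\in(0,1)$, which fixes
\begin{gather*}
K=\lceil 2/\epsilon^2\rceil,\qquad \rho=\epsilon/K^2,\qquad \tau=n^{-\rho/15},\\
A=4K,\qquad L=\lceil (A+1)/\epsilon\rceil,\qquad J=\lceil 15(A+1+K)/\rho\rceil .
\end{gather*}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors and tensors.

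The idea is to view each taxon as a point in $\R^d$ whose coordinates are $d$ orthonormal contrasts among the subjects, the first being $w$. Under the null hypothesis the law of this cloud of points is rotation invariant, whatever $\Omega$ is. The signal changes its $k$th cumulant tensor in the single entry $(1,\dots,1)$. We compare this entry with its fitted value under a convex constraint. Before doing so, we add noise that hides the signal's cumulants of order below $k$, which would otherwise disturb the fit.

We first define this noise. For a polynomial $P$ on $\R^d$, let
\[
\|P\|=d^{-1}\sup_{|x|\le\sqrt d}|P(x)|,\qquad \sH_sP=\sum_{i\ge0}\frac{(-s\Delta/2)^i}{i!}P ,
\]
where $\Delta$ is the Laplacian and the sum is finite. Given a polynomial $W$ of degree at most $K$, define polynomials $V_j=V_j[W]$ by the following identity of formal power series in $z$:
\begin{equation}\label{eq:Vj}
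\sum_{j\ge1}z^jV_j=\log\Big(\sum_{i\ge0}\frac{z^i}{i!}\sH_1(W^i)\Big).
\end{equation}
Let $\phi$ be the $N_d(0,I_d)$ density. Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,4]$ and $0$ on $[9,\infty)$. If $\|W\|\le\tau$, define the probability density
\begin{equation}\label{eq:fW}
f_W(x)\propto\phi(x)\exp\{\widetilde V(x)\},\qquad \widetilde V(x)=\psi(|x|^2/d)\sum_{j=1}^JV_j(x).
\end{equation}
Otherwise put $f_W=\phi$. One may think of $f_W$ as having cumulant generating function $|t|^2/2+W(t)$. Finally, let
\begin{equation}\label{eq:W}
W(x)=\tau^2\sum_{l=2}^K d^{-(l-1)/2}\langle Z_l,x^{\otimes l}\rangle ,
\end{equation}
where the tensors $Z_l\in(\R^d)^{\otimes l}$ have independent standard normal entries. A \textit{mask} is a sequence $b_1,b_2,\dots$ that is i.i.d.\ from $f_W$ given this random $W$.

Next, let $\cH$ be the space of symmetric traceless tensors of order $k$ on $\R^d$, and let $\sP$ be the orthogonal projection onto $\cH$. Put
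\begin{gather*}
h=\frac{\sP e_1^{\otimes k}}{|\sP e_1^{\otimes k}|},\qquad
\cK=d^{k/2}(\log n)\,\mathrm{conv}\{\sP x^{\otimes k}:|x|\le1\},\\
\sigma=d^{-(k-1)/2}\log^3n,\qquad M=(\log\log n)^{1/4}.
\end{gather*}
With $\Pi$ the nearest-point projection onto $\cK$, the residual of $T\in\cH$ in the direction of interest is
\[
S(T)=\langle T-\Pi T,h\rangle .
\]
Table~\ref{tab:alg} gives the whole procedure.

\begin{table}[ht]
\caption{The tensor test $\Phi^T$ for two-sample compositional data}\label{tab:alg}
\noindent\rule{\textwidth}{0.4pt}
\begin{enumerate}
\item Choose an $n\times(n+1)$ matrix $H$ with orthonormal rows that are orthogonal to $1_{n+1}$, the first row being $w^\top$. Let $Y_1,\dots,Y_p$ be the columns of $HX$.
\item For each $k\in\{2,\dots,K\}$ and each $d=\lceil n^t\rceil$ with $t\in[\epsilon,1]$ a multiple of $\rho/4$:
\begin{enumerate}
\item For $i\le m=\lfloor p/3\rfloor$, let $y_i$ consist of the first $d$ coordinates of the log-contrast $(2Y_{3i}-Y_{3i-1}-Y_{3i-2})/4$.
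\item Draw a mask $b_1,\dots,b_m$ in $\R^d$ and compute $T=m^{-1}\sum_{i=1}^m\sP(y_i+b_i)^{\otimes k}$.
\item Draw a standard Gaussian $Z$ in $\cH$ and set $\Phi_{k,d}=I\{|S(T+\sigma Z)|>M\sigma\}$.
\end{enumerate}
\item Return $\Phi^T=\max_{k,d}\Phi_{k,d}$.
\end{enumerate}
\noindent\rule{\textwidth}{0.4pt}
\end{table}

\section{Theoretical Properties}\label{sec:theory}

We use three assumptions. Limits are taken as $n\to\infty$ with $\epsilon$ fixed. The law of the effects may depend on $n$, and the ratio $n_1/n_2$ is unrestricted.

\begin{assumption}\label{as:1}
The data follow the Gaussian model \eqref{eq:model}, and $\Omega=(\omega_{jl})$ belongs to $\cC=\{\Omega\succeq0:\max_j\omega_{jj}\le1\}$.
\end{assumption}

\begin{remark}
Nothing is assumed about eigenvalues or correlations. For the lower bounds we use the much smaller class
\[
\cC_0=\Big\{\Omega\in\cC:\ \lambda_{\min}(\Omega)\ge\tfrac14,\ \ \max_{j\ne l}|\omega_{jl}|\le n^{-1/3},\ \ \frac{\lambda_{\max}(\Omega)}{\sqrt{\tr(\Omega^2)}}\le (n\wedge p)^{-1/3}\Big\}.
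\]
Under Assumption~\ref{as:2} below, its members meet the conditions on variances, eigenvalues and correlations between distinct taxa in Assumptions 2 and 4 of \citet{LXYY}.
\end{remark}

\begin{assumption}\label{as:2}
$n^{\epsilon}\le p\le n^{1/\epsilon}$.
\end{assumption}

\begin{assumption}\label{as:3}
Under the alternative, the $\zeta_j$ are i.i.d.\ with $|\zeta_j|\le n^{-\epsilon}$.
\end{assumption}

\begin{remark}
For unit variances, the maximum-type test is designed for standardized effects of order $\sqrt{\log p}$. Assumption~\ref{as:3} describes the opposite situation, which a combination test leaves to its quadratic component.
\end{remark}

Let $\kappa_k$ be the $k$th cumulant of $\zeta_1$, and define
\[
\Lambda_n=\max_{2\le k\le K}|\kappa_k|\sqrt{p\wedge n^{k-1}} .
\]
The first cumulant is absent because a shift common to all taxa does not change the compositions.

\begin{theorem}[Asymptotic Size]\label{th:size}
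Under Assumptions \ref{as:1} and \ref{as:2}, $\sup_{\nu,\,\Omega\in\cC}P_{0,\nu,\Omega}(\Phi^T=1)\to0$.
\end{theorem}

\begin{theorem}[Asymptotic Power]\label{th:power}
Under Assumptions \ref{as:1}--\ref{as:3}, if $\Lambda_n\ge n^{\epsilon}$ for all large $n$, then $R(\Phi^T;\cC)\to0$.
\end{theorem}

\begin{remark}
The test uses neither $\Omega$ nor the law of the effects. Since its size vanishes, it is a power enhancement component in the spirit of \citet{FLY}. Rejecting when either $\Phi^T$ or a test of \citet{LXYY} rejects leaves the asymptotic size of the latter unchanged under Assumptions \ref{as:1} and \ref{as:2}.
\end{remark}

The next theorem shows that the condition on $\Lambda_n$ cannot be relaxed by a polynomial factor.

\begin{theorem}[Lower Bound]\label{th:lower}
Under Assumptions \ref{as:1}--\ref{as:3}, if $\Lambda_n\le n^{-\epsilon}$ for all large $n$, then $\inf_\Phi R(\Phi;\cC_0)\to1$, where the infimum is over all randomized tests.
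\end{theorem}

\begin{remark}\label{rem:known}
If $\Omega\in\cC$ were known, $\kappa_2\sqrt p\to\infty$ would suffice. Indeed, at least $p/2-1$ eigenvalues of $G\Omega G$ on $1_p^\perp$ are at most $2$. Project $X^\top w$ onto the corresponding eigenvectors. The squared length of the projection has variance $O(p)$ under both hypotheses, and the signal raises its mean by at least $(p/2-1)\kappa_2$. The condition is also necessary when $\Omega=I_p$, because after centering $\zeta_j$ the $\chi^2$ divergence per taxon is $O(\kappa_2^2)$.
\end{remark}

Call a test an \textit{inner-product test} if it depends on the data only through $XX^\top$. Examples are the quadratic-type test of \citet{LXYY}, ridge versions of Hotelling's test on the CLR vectors, and all tests based on Aitchison distances between subjects. Such tests cannot use the higher cumulants.

\begin{proposition}\label{pr:gram}
Under Assumptions \ref{as:1}--\ref{as:3}, if $\kappa_2\sqrt n\to0$, then the infimum of $R(\Phi;\cC_0)$ over randomized inner-product tests tends to $1$.
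\end{proposition}

\section{Numerical Values of the Boundary}\label{sec:num}

This section evaluates the boundary; it reports no simulations. We consider an i.i.d.\ version of the signal design of \citet{LXYY}. Each taxon is affected with probability $\pi$, and all affected taxa receive the same shift.

\begin{corollary}\label{cor}
Let Assumption \ref{as:1} hold. Let $p=n^{\gamma+o(1)}$ and $\zeta_j\sim n^{-r}\mathrm{Bernoulli}(\pi)$ independently, with $\gamma,r>0$. Suppose either that $\pi=p^{-\beta}$ with $0<\beta<1/2$, or that $\pi\ne1/2$ is a fixed rational number in $(0,1)$, in which case put $\beta=0$. Define
\[
r^*(\beta,\gamma)=\max_{k\ge2}\frac{\min(\gamma,k-1)-2\beta\gamma}{2k}.
\]
If $r<r^*$, then $R(\Phi^T;\cC)\to0$ for all sufficiently small $\epsilon$. If $r>r^*$, then $\inf_\Phi R(\Phi;\cC_0)\to1$. For $\pi=1/2$ the same holds with $\beta=0$ and the maximum restricted to even $k$.
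\end{corollary}

\begin{proof}
For $k\ge2$, the $k$th Bernoulli cumulant is $y\,\mathcal A_{k-1}(-y)/(1+y)^k$, where $y=\pi/(1-\pi)$ and $\mathcal A_{k-1}$ is the Eulerian polynomial. This polynomial has positive integer coefficients, and its first and last coefficients are $1$. Its only possible rational root is therefore $-1$, which corresponds to $\pi=1/2$. In that case the cumulant is $(2^k-1)/k$ times the $k$th Bernoulli number, and it vanishes exactly for odd $k$. For every $k$ in the maximum we thus have $|\kappa_k|=n^{-\beta\gamma-kr+o(1)}$. If $r<r^*$, one term of $\Lambda_n$ grows polynomially once $\epsilon$ is small. If $r>r^*$, every term is at most $n^{-2(r-r^*)+o(1)}$. Now apply Theorem \ref{th:power} or \ref{th:lower} with $\epsilon$ small.
\end{proof}

For $\pi\ne1/2$, the maximum is attained at $k=\lfloor\gamma\rfloor+1$ or $\lfloor\gamma\rfloor+2$, and three conclusions follow. First, $r^*$ equals the known-covariance exponent $\gamma(1-2\beta)/4$ of Remark~\ref{rem:known} exactly when $\gamma\le1$. Second, inner-product tests fail for $r>(1-2\beta\gamma)/4$, so they are suboptimal whenever $\gamma>3/(2+2\beta)$. Third, $r^*\to1/2-\beta$ as $\gamma\to\infty$, so the gain from more taxa is bounded. When $\beta=0$ the boundary is a staircase, flat on each interval $k-1\le\gamma\le k-1/k$. Table~\ref{tab:exp} gives the critical shift on the original log scale.

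\begin{table}[ht]
\centering
\caption{The exponent $b$ of the critical shift $n^{-b}$ for balanced groups, $p=n^\gamma$ and $\pi\in\{0.01,0.05,0.2\}$. Larger is better.}\label{tab:exp}
\begin{tabular}{lccccccc}
\toprule
$\gamma$ & 1 & 3/2 & 2 & 5/2 & 3 & 4 & 10\\
\midrule
Known covariance & 3/4 & 7/8 & 1 & 9/8 & 5/4 & 3/2 & 3\\
Unknown covariance & 3/4 & 3/4 & 5/6 & 5/6 & 7/8 & 9/10 & 21/22\\
\quad best order $k$ & 2 & 2, 3 & 3 & 3 & 4 & 5 & 11\\
Inner-product tests, at most & 3/4 & 3/4 & 3/4 & 3/4 & 3/4 & 3/4 & 3/4\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

For weak i.i.d.\ effects in logistic-normal data of polynomial dimension, an unknown covariance can hide the $k$th cumulant of the signal up to size $n^{-(k-1)/2}$, apart from factors $n^\epsilon$. Together with the sampling error $p^{-1/2}$, this determines the detection boundary. When taxa greatly outnumber subjects, a quadratic statistic can therefore be polynomially suboptimal even for dense signals.

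The results identify exponents, not constants or logarithmic factors. The upper bound uses Gaussianity through rotation invariance. The test serves to show that the boundary is attainable and is not a practical proposal: its tuning is asymptotic, and we know no efficient way to compute $\Pi$ for $k\ge3$. Whether a polynomial-time test attains \eqref{eq:rule} remains open.

\appendix
\section{Supplement: Proofs}

Throughout, $n$ is large and $n^\epsilon\le d\le4n$. The positive constants $C$ and $c$ depend only on $\epsilon$, on $\psi$, and on the fixed order of any moment or derivative involved. We write $\TV$ for total variation distance and $\chi^2(g,f)=\int(g/f-1)^2f$. We use three standard facts.

\begin{itemize}
\item[(F1)] We have $|x^{\otimes l}-y^{\otimes l}|\le l\max(|x|,|y|)^{l-1}|x-y|$. By the Sudakov--Fernique inequality, a standard Gaussian $Z$ in any subspace of $(\R^d)^{\otimes l}$ therefore satisfies $\E\sup_{|x|\le1}|\langle Z,x^{\otimes l}\rangle|\le2l\sqrt d$.
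\item[(F2)] Let $b$ have a smooth density $f$ with $-\nabla^2\log f\succeq I_d/2$. Then $\E e^{\langle t,b-\E b\rangle}\le e^{|t|^2}$. Moreover, for any density $g$ with finite second moment there is a coupling of $b\sim f$ and $b'\sim g$ with $\E|b-b'|^2\le4\,\mathrm{KL}(g,f)\le4\chi^2(g,f)$. See \citet{OV} and \citet{BGL}.
\item[(F3)] Let $\Pi$ be the projection onto a compact convex set. Both $\Pi$ and $I-\Pi$ are $1$-Lipschitz. The Jacobian $\nabla\Pi$ exists almost everywhere and is symmetric with eigenvalues in $[0,1]$. For standard Gaussian $Z$, Stein's identity gives $\sigma\,\E\,\tr\nabla\Pi(T+\sigma Z)=\E\langle Z,\Pi(T+\sigma Z)\rangle$.
\end{itemize}

\subsection{Properties of the Mask}

Let $P$ be a polynomial of bounded degree and $u$ a unit vector. Then
\begin{equation}\label{eq:markov}
|\partial_u^iP(x)|\le Cd^{1-i/2}\|P\|\qquad(|x|\le3\sqrt d,\ i\ge0).
\end{equation}
To see this, use twice the equivalence of norms on univariate polynomials of bounded degree. On lines through the origin it gives $|P|\le Cd\|P\|$ on the ball of radius $4\sqrt d$. On the segment $\{x+tu:|t|\le\sqrt d\}$ it then gives \eqref{eq:markov}. It follows that, for polynomials of bounded degree and $0\le s\le1$,
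\begin{equation}\label{eq:ops}
\|\Delta P\|\le C\|P\|,\qquad\|\sH_sP\|\le C\|P\|,\qquad\|\langle\nabla P,\nabla P'\rangle\|\le C\|P\|\,\|P'\| .
\end{equation}
These constants do not depend on $d$.

\begin{lemma}\label{le:reg}
Let $W$ have degree at most $K$ and $\|W\|\le\tau$. Write $f=f_W$, and let $u$ be a unit vector. For fixed $i$ and $j$:
\begin{itemize}
\item[(i)] $V_j$ has degree at most $jK$ and $\|V_j\|\le C\tau^j$. Also $|\partial_u^i\widetilde V|\le C\tau d^{1-i/2}$ on $\R^d$.
\item[(ii)] $I_d/2\preceq-\nabla^2\log f\preceq2I_d$, and $\int_{|x|\ge2\sqrt d}|x|^if\le e^{-cd}$.
\item[(iii)] $\int(\partial_u^if/f)^2f\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
Define $V_j^s$ by \eqref{eq:Vj} with $\sH_s$ in place of $\sH_1$. Since $\partial_s\sH_s=-\frac12\Delta\sH_s$, the series $V^s=\sum_jz^jV_j^s$ satisfies Polchinski's equation $\partial_sV^s=-\frac12(\Delta V^s+|\nabla V^s|^2)$, with $V^0=zW$. Comparing coefficients gives
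\[
V_1^s=\sH_sW,\qquad V_j^s=-\frac12\int_0^s\sH_{s-s'}\sum_{i=1}^{j-1}\langle\nabla V_i^{s'},\nabla V_{j-i}^{s'}\rangle\,ds'\quad(j\ge2).
\]
Induction with \eqref{eq:ops} proves the claims on $V_j$. The bound on $\widetilde V$ follows from \eqref{eq:markov} and $|\partial_u^i\{\psi(|x|^2/d)\}|\le Cd^{-i/2}$.

Taking $i=2$ in (i) gives the Hessian bounds. Taking $i=0$ gives $f\le e^{C\tau d}\phi$, and the tail bound follows from that of $\phi$ because $\tau\to0$.

For (iii), let $\ell=-\partial_u\log f$. Integration by parts gives
\[
\int\ell^{2j}f=(2j-1)\int\ell^{2j-2}(\partial_u\ell)f\le2(2j-1)\int\ell^{2j-2}f,
\]
so each moment of $\ell$ is bounded. The ratio $\partial_u^if/f$ is a universal polynomial in $\ell,\partial_u\ell,\partial_u^2\ell,\dots$, and these derivatives of $\ell$ are bounded by (i).
\end{proof}

The next lemma is the main step. It says that the low cumulants of a small shift can be absorbed into $W$.

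\begin{lemma}\label{le:absorb}
Let $2\le k\le K+1$ and let $u$ be a unit vector. Let $\zeta$ be a centered scalar random variable with $|\zeta|\le24n^{-\epsilon}$, whose cumulants satisfy
\begin{equation}\label{eq:maskable}
|\kappa_l|\,d^{(l-1)/2}\le\tau^3\qquad(2\le l<k).
\end{equation}
Put $q(s)=\sum_{2\le l<k}\kappa_ls^l/l!$, $U(x)=q(\langle u,x\rangle)$ and $\bar\kappa=\max_{k\le l\le L}|\kappa_l|$.
\begin{itemize}
\item[(i)] The random polynomial \eqref{eq:W} satisfies $P(\|W\|>\tau/2)\le C\tau$ and $\TV(W+U,W)\le C\tau$.
\item[(ii)] Fix $W$ of degree at most $K$ with $\|W\|\le\tau/2$. Let $g$ be the density of $b+\zeta u$, where $b\sim f_W$ is independent of $\zeta$. Then $\|W+U\|\le\tau$, and there is a density $\tilde g$ such that, for all $x\in\R^d$,
\begin{gather}
\|g-\tilde g\|_{L^1}\le3n^{-A},\qquad\chi^2(\tilde g,f_{W+U})\le C(\bar\kappa^2+n^{-2A}),\label{eq:ab}\\
\Big|\int(x+b)^{\otimes k}(\tilde g-f_{W+U})(b)\,db-\kappa_ku^{\otimes k}\Big|\le Cn^{-A/2}(|x|+\sqrt d)^k.\label{eq:c}
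\end{gather}
\end{itemize}
\end{lemma}

\begin{proof}
By (F1), $\E\|W\|\le C\tau^2$. Adding $U$ to $W$ translates each $Z_l$ by a tensor of norm at most $\tau$. This proves (i).

For (ii), note that $\|U\|\le K\tau^3d^{-1/2}\le\tau/2$. Hence $W_t=W+tU$ satisfies $\|W_t\|\le\tau$ for $0\le t\le1$. Write $f_t=f_{W_t}$ and $D=-\partial_u$.

\textit{Step 1: an evolution equation.} We claim that
\begin{equation}\label{eq:evol}
\partial_tf_t=q(D)f_t+\mathcal R_t,\qquad\|D^i\mathcal R_t\|_{L^1}\le Cn^{-A-1}\quad(0\le i\le L).
\end{equation}
Rodrigues' formula for Hermite polynomials gives $P(-\nabla)\phi=\phi\,\sH_1P$ for every polynomial $P$. Hence, as formal series in $z$,
\[
\phi\exp\Big(\sum_{j\ge1}z^jV_j[W_t]\Big)=e^{zW_t(-\nabla)}\phi .
\]
Differentiating the right side in $t$ amounts to applying $zq(D)$. For smooth $V$ we can write
\[
\frac{q(D)(\phi e^V)}{\phi e^V}=\mathcal B[V],
\]
where $\mathcal B[V]$ is a polynomial of degree at most $K$, with bounded coefficients, in $\langle u,x\rangle$ and $\partial_uV,\dots,\partial_u^KV$. Therefore
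\[
\sum_{j\ge1}z^j\partial_tV_j=z\,\mathcal B\Big[\sum_{j\ge1}z^jV_j\Big].
\]
Truncate both sums at $j=J$. The difference of the two sides becomes a polynomial in $z$ whose coefficients of order at most $J$ vanish. Each remaining coefficient is a sum of boundedly many products of at most $K$ factors. Each factor is $\langle u,x\rangle$ or $\partial_u^iV_j$ with $i\ge1$, and the indices $j$ in a product add up to at least $J$. Now put $z=1$ and $V=\sum_{j\le J}V_j[W_t]$. By \eqref{eq:markov} and Lemma~\ref{le:reg}(i),
\[
|\partial_tV-\mathcal B[V]|\le C\tau^Jd^{K/2}\le Cn^{-A-1}\qquad(|x|\le3\sqrt d).
\]
Since $\partial_tV-\mathcal B[V]$ is a polynomial in $x$ of bounded degree, \eqref{eq:markov} gives the same bound for its derivatives in the direction $u$.

Let $\mathcal E_t=\partial_t\widetilde V-\mathcal B[\widetilde V]$. On $|x|<2\sqrt d$ this is the polynomial just bounded. Elsewhere $|\partial_u^i\mathcal E_t|\le C|x|^K$, by Lemma~\ref{le:reg}(i) and because the last display bounds $\partial_tV$ and its $u$-derivatives by $Cd^{K/2}$ on $|x|\le3\sqrt d$. Lemma~\ref{le:reg}(ii) now gives $\|\partial_u^i\mathcal E_t\|_{L^2(f_t)}\le Cn^{-A-1}$. Since $q(0)=0$, we have $\int q(D)f_t=0$. Differentiating the normalized density thus yields \eqref{eq:evol} with $\mathcal R_t=(\mathcal E_t-\int\mathcal E_tf_t)f_t$. The bound on $D^i\mathcal R_t$ follows from Leibniz's rule, the Cauchy--Schwarz inequality and Lemma~\ref{le:reg}(iii).

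\textit{Step 2: interpolation.} Let $P_t(s)$ be the Taylor polynomial of degree $L$ of $e^{-tq(s)}\E e^{s\zeta}$. Its coefficient of $s^i$ is $O(n^{-i\epsilon})$, and so is that of $q$. Taylor's formula for $g(x)=\E f_0(x-\zeta u)$ and Lemma~\ref{le:reg}(iii) give
\[
\|g-P_0(D)f_0\|_{L^1}\le Cn^{-(L+1)\epsilon}.
\]
The polynomial $\partial_tP_t+qP_t$ consists of the terms of $qP_t$ of degree above $L$, so its coefficients are $O(n^{-(L+1)\epsilon})$. By \eqref{eq:evol},
\[
\partial_t\{P_t(D)f_t\}=(\partial_tP_t+qP_t)(D)f_t+P_t(D)\mathcal R_t .
\]
The right side has $L^1$ norm at most $Cn^{-A-1}$, because $L\epsilon\ge A+1$. Integrating over $t$ gives
\begin{equation}\label{eq:L1}
\|g-P_1(D)f_1\|_{L^1}\le n^{-A}.
\end{equation}

\textit{Step 3: conclusion.} Here $P_1$ is the Taylor polynomial of $\exp(\sum_{l\ge k}\kappa_ls^l/l!)$. Thus $P_1(s)=1+\kappa_ks^k/k!+\cdots$, and all its nonconstant coefficients are $O(\bar\kappa)$. Write $P_1(D)f_1=(1+\alpha)f_1$. Then $\int\alpha f_1=0$ and, by Lemma~\ref{le:reg}(iii), $\int\alpha^2f_1\le C\bar\kappa^2$.

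Let $\tilde g$ be the density proportional to $(1+\alpha)_+f_1$. By \eqref{eq:L1}, the negative part of $(1+\alpha)f_1$ has mass at most $n^{-A}$. Hence
\[
\|\tilde g-(1+\alpha)f_1\|_{L^1}\le2n^{-A},\qquad|\tilde g/f_1-1|\le|\alpha|+n^{-A},
\]
which proves \eqref{eq:ab}. Integration by parts gives exactly
\[
\int(x+b)^{\otimes k}\{P_1(D)f_1-f_1\}(b)\,db=\kappa_ku^{\otimes k}.
\]
Finally, $|\tilde g-(1+\alpha)f_1|\le2(1+|\alpha|)f_1$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:c} is at most
\[
(2n^{-A})^{1/2}\Big\{2\int(|x|+|b|)^{2k}(1+|\alpha|)f_1\Big\}^{1/2}\le Cn^{-A/2}(|x|+\sqrt d)^k. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

\textit{The prior.} Take $\nu=0$ and $d=2n+2$. Let $B$ be the $d\times p$ matrix whose columns are a mask, and let $\widetilde B$ have columns $b_j-\E(b_j\mid W)$. Let $B_0$ be an independent $d\times p$ matrix of independent random signs. Under both hypotheses, draw
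\[
\Omega=\Omega_0+\frac{\widetilde B^\top\widetilde B}{64d},\qquad\Omega_0=\frac14I_p+\frac{B_0^\top B_0}{4d},
\]
independently of $\zeta$.

We check that $P(\Omega\in\cC_0)\to1$. The following bounds hold with probability tending to one. By Lemma~\ref{le:reg}(ii), every column of $\widetilde B$ has length at most $5\sqrt d$, so $\omega_{jj}\le1$. Given $W$, the columns of $\widetilde B$ and of $B_0$ are independent, centered and sub-Gaussian, by (F2). A union bound therefore gives $\max_{j\ne l}|\omega_{jl}|\le C\sqrt{\log p/d}$, and a net argument gives $\lambda_{\max}(\Omega)\le C(1+p/d)$. The matrix $B_0^\top B_0/d$ has trace $p$ and rank at most $d\wedge p$, so $\tr(\Omega^2)\ge p^2/\{16(d\wedge p)\}$. Hence $\lambda_{\max}(\Omega)/\sqrt{\tr(\Omega^2)}\le C(n\wedge p)^{-1/2}$, as required.

It now suffices to show that the two mixture laws of $X$ are at total variation distance $o(1)$.

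\textit{Moving the signal into the loadings.} Write $\bm E=\bm E_0+F\widetilde B/(8\sqrt d)$. Here $F$ is an $(n+1)\times d$ standard Gaussian matrix, and the rows of $\bm E_0$ are $N_p(0,\Omega_0)$. Put
\[
v=8\sqrt d\,F^\top(FF^\top)^{-1}w .
\]
Then $|v|^2$ is distributed as $64d/\chi^2_{n+2}$, so $P(|v|\le12)\to1$. Because $1_p^\top G=0$, we may replace $\widetilde B$ by $B$ and center the $\zeta_j$ without changing $X$. Thus
\begin{equation}\label{eq:load}
X=\Big\{\bm E_0+\frac{F(B+v\zeta^\top)}{8\sqrt d}\Big\}G .
\end{equation}
The variables $\bm E_0$, $F$, $B$ and $\zeta$ are independent. It remains to prove that $\TV(B+v\zeta^\top,B)\to0$ uniformly over fixed $v$ with $0<|v|\le12$.

\textit{Absorbing the signal.} Let $k\ge2$ be the least integer with $n^{k-1}>p$, so that $k\le K+1$. The hypothesis on $\Lambda_n$ gives
\[
|\kappa_l|\le n^{-\epsilon}n^{-(l-1)/2}\quad(2\le l<k),\qquad|\kappa_l|\le n^{-\epsilon}p^{-1/2}\quad(k\le l\le K).
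\]
For $K<l\le L$ we have $|\kappa_l|\le Cn^{-2/\epsilon}\le Cn^{-\epsilon}p^{-1/2}$. Hence Lemma~\ref{le:absorb} applies to the centered variable $|v|\zeta_1$ and to $u=v/|v|$, with $p\bar\kappa^2\le Cn^{-2\epsilon}$.

Given $W$, the columns of $B+v\zeta^\top$ are i.i.d.\ from $g$. When $\|W\|\le\tau/2$, \eqref{eq:ab} and Pinsker's inequality give
\[
\TV(g^{\otimes p},f_{W+U}^{\otimes p})\le3pn^{-A}+C\{p(\bar\kappa^2+n^{-2A})\}^{1/2}\to0 .
\]
By Lemma~\ref{le:absorb}(i), $P(\|W\|>\tau/2)\to0$, and the mixtures $\E f_{W+U}^{\otimes p}$ and $\E f_W^{\otimes p}$ are within $C\tau$ of each other. The latter is the law of $B$. \qed

\subsection{Proofs of Theorems \ref{th:size} and \ref{th:power}}

\begin{lemma}\label{le:res}
Fix $k\ge2$. Let $T_0$ be a random element of $\cH$ whose law is invariant under the orthogonal group $O(d)$, and suppose that $P(T_0\in\cK)\to1$. Let $Z$ be an independent standard Gaussian in $\cH$. Then $S(T_0+\sigma Z)=O_P(\sigma)$. Moreover, for deterministic $s$ with $|s|\ge2M\sigma$,
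\[
P\{|S(T_0+\sigma Z+sh)|\ge\tfrac32M\sigma\}\to1 .
\]
\end{lemma}

\begin{proof}
The tensor $\mathrm{Re}\,(e_1+\mathrm ie_2)^{\otimes k}$ lies in $\cH$, has squared norm $2^{k-1}$, and has inner product $1$ with $e_1^{\otimes k}$. Hence
\begin{equation}\label{eq:hnorm}
|\sP e_1^{\otimes k}|^2\ge2^{1-k}.
\end{equation}
Let $u$ be uniform on the unit sphere and put $h_u=\sP u^{\otimes k}/|\sP e_1^{\otimes k}|$. Apply Wick's formula to $\langle\Theta,u^{\otimes k}\rangle^2$ with $\Theta\in\cH$. Only pairings between the two copies of $\Theta$ contribute, because $\Theta$ is traceless. This gives
\begin{equation}\label{eq:iso}
\E\langle\Theta,h_u\rangle^2=\frac{k!\,|\Theta|^2}{|\sP e_1^{\otimes k}|^2\,d(d+2)\cdots(d+2k-2)}\le Cd^{-k}|\Theta|^2 .
\end{equation}

Put $\Xi=T_0+\sigma Z$. The set $\cK$ and the law of $(T_0,Z)$ are invariant, so in the next two displays we may replace $h$ by an independent $h_u$. If $T_0\in\cK$, then $|\Xi-\Pi\Xi|\le\sigma|Z|$. Since $\E|Z|^2\le d^k$, we obtain
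\[
\E\{S(\Xi)^2I(T_0\in\cK)\}\le C\sigma^2,
\]
which proves the first claim.

Let $\lambda(T)=\langle h,\nabla\Pi(T)h\rangle\in[0,1]$. Apply \eqref{eq:iso} to the eigenvectors of $\nabla\Pi(\Xi)$, and then use (F3) and (F1):
\[
\E\lambda(\Xi)\le Cd^{-k}\,\E\,\tr\nabla\Pi(\Xi)\le\frac{C}{\sigma d^k}\,\E\sup_{\Theta\in\cK}\langle Z,\Theta\rangle\le\frac{Cd^{(k+1)/2}\log n}{\sigma d^k}=\frac C{\log^2n}.
\]
The density of $Z+th$ with respect to the law of $Z$ has second moment $e^{t^2}$. By the Cauchy--Schwarz inequality, $\E\lambda(\Xi+t\sigma h)\le Ce^{t^2/2}/\log n$.

Almost surely, $t\mapsto S(\Xi+t\sigma h)$ is Lipschitz with derivative $\sigma\{1-\lambda(\Xi+t\sigma h)\}\ge0$ for almost every $t$. Since $Me^{2M^2}/\log n\to0$, integration gives
\[
S(\Xi\pm2M\sigma h)=S(\Xi)\pm2M\sigma+o_P(\sigma).
\]
The second claim follows from the first, from $M\to\infty$, and from monotonicity in $t$.
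\end{proof}

In both proofs below we fix an arbitrary sequence of parameters $(\nu,\Omega)$ with $\Omega\in\cC$. The matrix $H$ removes $\nu$, and the log-contrasts remove the centering by $G$. Hence
\[
y_i=x_i+\zeta_i^*e_1,\qquad\zeta_i^*=(2\zeta_{3i}-\zeta_{3i-1}-\zeta_{3i-2})/4 .
\]
The $d\times m$ matrix $(x_1,\dots,x_m)$ has i.i.d.\ centered Gaussian rows with variances at most $1$. Its law is therefore invariant under $O(d)$, and $\E|x_i|^{2k}\le Cd^k$. The $\zeta_i^*$ are i.i.d., centered and bounded by $n^{-\epsilon}$. Their cumulants are $\kappa_l^*=4^{-l}\{2^l+2(-1)^l\}\kappa_l$, and the factor is nonzero for $l\ge2$.

\begin{proof}[Proof of Theorem \ref{th:size}]
The map $W\mapsto f_W$ commutes with orthogonal transformations, and the law of \eqref{eq:W} is invariant. So the mask, and hence the null law of $T$, is invariant. We have $T\in\cK$ whenever $m^{-1}\sum_i|x_i+b_i|^k\le d^{k/2}\log n$. By Markov's inequality this has probability at least $1-C/\log n$. Lemma~\ref{le:res} gives $P(\Phi_{k,d}=1)\to0$, and the number of pairs $(k,d)$ is bounded.
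\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
By Theorem~\ref{th:size}, it suffices to show that every subsequence has a further subsequence along which some $\Phi_{k,d}$ has power tending to one.

\textit{Step 1: choice of $k$ and $d$.} Pass to a subsequence along which the limits
\[
\gamma=\lim\frac{\log p}{\log n},\qquad a_l=\lim\frac{\log\kappa_l^{-2}}{\log n}\in[2l\epsilon,\infty]\quad(2\le l\le L)
\]
exist. Put $t_l=a_l/(l-1)$, so that $t_l\ge2\epsilon$. Since $\Lambda_n\ge n^\epsilon$, some $k_0\le K$ satisfies $a_{k_0}\le\min(\gamma,k_0-1)-2\epsilon$. Let $k$ minimize $t_l+l\rho$ over $\mathcal L=\{2\le l\le K:a_l\le a_{k_0}\}$. We claim that
\begin{equation}\label{eq:choice}
t_l\ge t_k+\rho\quad(2\le l<k),\qquad a_l\ge a_k\quad(k<l\le L),\qquad t_k\le1-\epsilon/K .
\end{equation}
For $l<k$ in $\mathcal L$, the first inequality follows from minimality. For $l<k$ outside $\mathcal L$ we have $a_l>a_k$, so $t_l\ge t_k(k-1)/(k-2)\ge t_k+2\epsilon/K$.

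Suppose next that $k<l\le K$ and $a_l<a_k$. Then $l\in\mathcal L$ and $t_l<t_k(k-1)/(l-1)\le t_k-2\epsilon(l-k)/K$, which contradicts minimality. For $l>K$ we have $a_l\ge4/\epsilon>\gamma>a_k$. Finally, $t_k\le t_{k_0}+K\rho\le1-2\epsilon/K+\epsilon/K$. This proves \eqref{eq:choice}.

Choose a multiple $t$ of $\rho/4$ in $[t_k+\rho/4,\,t_k+\rho/2]\subset[\epsilon,1]$, and let $d=\lceil n^t\rceil$. With $\bar\kappa=\max_{k\le l\le L}|\kappa_l^*|$, we obtain
\begin{gather}
|\kappa_l^*|\,d^{(l-1)/2}\le n^{-\rho/4+o(1)}\le\tau^3\quad(2\le l<k),\label{eq:e1}\\
|\kappa_k^*|\,d^{(k-1)/2}\ge n^{\rho/8+o(1)},\label{eq:e2}\\
\bar\kappa\,d^{k-1}p^{-1/2}\le n^{(a_k-\gamma+K\rho)/2+o(1)}\le n^{-\epsilon/2}.\label{eq:e3}
\end{gather}

\textit{Step 2: coupling.} By \eqref{eq:e1}, Lemma~\ref{le:absorb} applies to $\zeta_1^*$ and $u=e_1$. We may work on the event $\|W\|\le\tau/2$. Given $W$, the vectors $b_i+\zeta_i^*e_1$ are i.i.d.\ from $g$. Replacing them by i.i.d.\ vectors $b_i'\sim\tilde g$ changes the rejection probability by at most $3pn^{-A}=o(1)$.

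By (F2) and \eqref{eq:ab}, we can couple $b_i'$ with $b_i^0\sim f_{W+U}$, independently over $i$, so that $\E(|b_i'-b_i^0|^2\mid W)\le C\bar\kappa^2$. Here we used $\bar\kappa\ge n^{-K/2}$, which follows from \eqref{eq:e2}. Put
\[
T=\frac1m\sum_{i=1}^m\sP(x_i+b_i')^{\otimes k},\qquad T_0=\frac1m\sum_{i=1}^m\sP(x_i+b_i^0)^{\otimes k}.
\]
Condition on $W$ and on all the $x_i$. By \eqref{eq:c}, the conditional mean of $T-T_0$ differs from $\kappa_k^*\sP e_1^{\otimes k}$ by $O_P(n^{-A/2}d^{k/2})=o_P(\sigma)$.

The tail bound of Lemma~\ref{le:reg}(ii) also holds for $\tilde g$, with a smaller $c$, by \eqref{eq:ab} and the Cauchy--Schwarz inequality. Apply (F1), separately on the event $\max(|b_i'|,|b_i^0|)\le2\sqrt d$ and on its complement. By conditional independence, the conditional mean squared norm of $T-T_0$ about its conditional mean is at most
\[
\frac C{m^2}\sum_{i=1}^m(|x_i|^{2k-2}+d^{k-1})(\bar\kappa^2+e^{-cd})=O_P(\bar\kappa^2d^{k-1}/p).
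\]
This is $o_P(\sigma^2)$ by \eqref{eq:e3}. Therefore
\begin{equation}\label{eq:shift}
|T-T_0-sh|=o_P(\sigma),\qquad s=\kappa_k^*\,|\sP e_1^{\otimes k}| .
\end{equation}

\textit{Step 3: conclusion.} By Lemma~\ref{le:absorb}(i), the law of $T_0$ is within $o(1)$ in total variation of the null law of the tensor. That law satisfies the hypotheses of Lemma~\ref{le:res}, as shown in the proof of Theorem~\ref{th:size}. By \eqref{eq:hnorm} and \eqref{eq:e2}, $|s|\ge2M\sigma$. Hence $|S(T_0+\sigma Z+sh)|\ge\frac32M\sigma$ with probability tending to one. Since $S$ is $1$-Lipschitz, \eqref{eq:shift} gives $P(\Phi_{k,d}=1)\to1$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:gram}}

Take $\nu=0$ and $d=2n+2$. Let $\Gamma=I_d+(Z_2+Z_2^\top)/(20\sqrt d)$, where $Z_2$ is a $d\times d$ standard Gaussian matrix. With probability tending to one, $\|\Gamma-I_d\|_{\rm op}\le1/3$. Let $B$ have i.i.d.\ $N_d(0,\Gamma)$ columns, with $\Gamma$ replaced by $I_d$ if $\|\Gamma-I_d\|_{\rm op}>1/2$. Put $\Omega=I_p/4+B^\top B/(64d)$. Since $\tr(B^\top B)\ge pd/4$ with probability tending to one, the estimates in the proof of Theorem~\ref{th:lower} give $P(\Omega\in\cC_0)\to1$. Representation \eqref{eq:load} holds, and the entries of $\bm E_0$ are now i.i.d. Condition on $F$, with $|v|\le12$.

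Consider right multiplication by an orthogonal matrix that fixes $1_p$. It preserves $XX^\top$ and the laws of $B$ and $\bm E_0$. For an inner-product test we may therefore replace $G\zeta$ by a vector of the same length whose direction is uniform in $1_p^\perp$.

Given $\Gamma$, the matrix $\Gamma^{-1/2}BG$ is standard Gaussian on $\R^d\otimes1_p^\perp$. The signal changes only its row in the direction of $\Gamma^{-1/2}v$. That row remains spherically symmetric. Given $|G\zeta|$, its squared length is noncentral $\chi^2_{p-1}$ with parameter $(v^\top\Gamma^{-1}v)|G\zeta|^2$. The noncentral $\chi^2$ densities satisfy
\[
\partial_\lambda f_{j,\lambda}=\tfrac12(f_{j+2,\lambda}-f_{j,\lambda}),\qquad\|f_{j+2,\lambda}-f_{j,\lambda}\|_{L^1}\le\sqrt{2/j}.
\]
Both relations follow from the Poisson mixture representation, the second by using $f_{j+2,0}(x)=xf_{j,0}(x)/j$. So changing $|G\zeta|^2$ by $o(\sqrt p)$ changes the law of the data by $o(1)$.

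By Assumption~\ref{as:3}, $|G\zeta|^2=p\kappa_2+o_P(\sqrt p)$. The same holds for $\zeta\sim N_p(0,\kappa_2I_p)$, so we may take $\zeta$ to be this Gaussian vector. The columns of $B+v\zeta^\top$ are then i.i.d.\ $N_d(0,\Gamma+\kappa_2vv^\top)$. Outside an event of probability $o(1)$, this amounts to translating $Z_2$ by $10\sqrt d\,\kappa_2vv^\top$. The translation has norm $O(\kappa_2\sqrt n)=o(1)$. Hence the two mixture laws of $XX^\top$ are at total variation distance $o(1)$. \qed

\begin{thebibliography}{99}\small
\bibitem[Bakry et al.(2014)]{BGL} Bakry, D., Gentil, I., and Ledoux, M. (2014). \textit{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Bauerschmidt et al.(2024)]{BBD} Bauerschmidt, R., Bodineau, T., and Dagallier, B. (2024). Stochastic dynamics and the Polchinski equation: an introduction. \textit{Probability Surveys}, 21.
\bibitem[Blanchard and Fermanian(2021)]{BF} Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.
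\bibitem[Cao et al.(2018)]{CLL} Cao, Y., Lin, W., and Li, H. (2018). Two-sample tests of high-dimensional means for compositional data. \textit{Biometrika}, 105.
\bibitem[Carpentier and Verzelen(2019)]{CV} Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \textit{Annals of Statistics}, 47.
\bibitem[Chen et al.(2014)]{CLZ} Chen, S. X., Li, J., and Zhong, P.-S. (2014). Two-sample tests for high dimensional means with thresholding and data transformation. arXiv:1410.2848.
\bibitem[Chen and Qin(2010)]{CQ} Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \textit{Annals of Statistics}, 38.
\bibitem[Crisanti and Sommers(1992)]{CS} Crisanti, A. and Sommers, H.-J. (1992). The spherical $p$-spin interaction spin glass model: the statics. \textit{Zeitschrift f\"ur Physik B}, 87.
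\bibitem[Fan et al.(2015)]{FLY} Fan, J., Liao, Y., and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \textit{Econometrica}, 83.
\bibitem[Hall and Jin(2010)]{HJ} Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \textit{Annals of Statistics}, 38.
\bibitem[He et al.(2021)]{HXWP} He, Y., Xu, G., Wu, C., and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. \textit{Annals of Statistics}, 49.
\bibitem[Ingster and Suslina(2003)]{IS} Ingster, Y. I. and Suslina, I. A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Kotekal and Gao(2021)]{KG} Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.
\bibitem[Langsrud(2005)]{Lan} Langsrud, \O. (2005). Rotation tests. \textit{Statistics and Computing}, 15.
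\bibitem[Lepski et al.(1999)]{LNS} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probability Theory and Related Fields}, 113.
\bibitem[Li et al.(2024)]{LXYY} Li, D., Xue, L., Yang, H., and Yu, X. (2024). Power-enhanced two-sample mean tests for high-dimensional compositional data with application to microbiome data analysis. arXiv:2405.02551.
\bibitem[Li et al.(2020)]{LAPPW} Li, H., Aue, A., Paul, D., Peng, J., and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. \textit{Annals of Statistics}, 48.
\bibitem[McCullagh(1987)]{McC} McCullagh, P. (1987). \textit{Tensor Methods in Statistics}. Chapman and Hall.
\bibitem[Meyer and Woodroofe(2000)]{MW} Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \textit{Annals of Statistics}, 28.
\bibitem[Otto and Villani(2000)]{OV} Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \textit{Journal of Functional Analysis}, 173.
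\bibitem[Wang et al.(2024)]{WYT} Wang, Y., Yang, P., and Tsybakov, A. B. (2024). Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778.
\bibitem[Yuan and Zhang(2016)]{YZ} Yuan, M. and Zhang, C.-H. (2016). On tensor completion via nuclear norm minimization. \textit{Foundations of Computational Mathematics}, 16.
\end{thebibliography}
\end{document}
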